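# Optimal Dissipation–Time Tradeoffs for Linear Systems and Matrix Inversion on Black-Box Langevin Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thermodynamic computers do linear algebra with coupled oscillators in a heat bath. Aifer et al., who introduced these algorithms, asked how far their energy–time product can be lowered. We answer this for linear systems and matrix inversion, taking the energy cost to be entropy production. In our model the matrix acts only through forces on oscillators with fixed friction and temperature, and the answer must be held in the machine's final state. For dimension $d$, condition number at most $\kappa$ and small relative error $\varepsilon$, the optimal worst-case product for linear systems is $\Theta(d\kappa/\varepsilon)$. The tradeoff originally stated for overdamped devices is $d\kappa^2/\varepsilon^2$. For inversion with $r\le d$ registers of $d$ oscillators, the optimum is $\Theta(d^3\kappa/(r\varepsilon))$. The lower bounds allow nonlinear feedback, unlimited auxiliary memory and any oscillator mass. The matching protocols use quadratic potentials and ideal integrators, whose reset is not charged.

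## I. Introduction

Linear algebra is a natural task for physics-based hardware. Aifer et al. [1] showed that oscillators with potential $\frac12x^\top Ax-b^\top x$ reveal $A^{-1}b$ through their mean position and $A^{-1}$ through their fluctuations. Running time alone does not measure the cost of such a device, since stronger forces give a cleaner signal. Energy must be counted too, as Valiant has also stressed [2].

Ref. [1] therefore states an energy–time tradeoff for linear systems. It is of order $d\kappa^2/\varepsilon^2$ for overdamped dynamics and $d\kappa^{3/2}/\varepsilon^2$ for underdamped dynamics. These expressions come from sufficient running times for one protocol. Its authors ask whether other algorithms have a smaller product, and whether other problems obey similar constraints.

The closest later work is by Rolandi et al. [3]. They use the Wasserstein speed limit [4] to bound the dissipation–time product of preparing a prescribed distribution, and they design protocols that approach this bound. Their sampling stage is not charged. For inversion starting from the identity, their bound is $\operatorname{tr}[(A^{-1/2}-I)^2]\le d\kappa$. It does not constrain an algorithm that never prepares the prescribed distribution.

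In this work we bound the cost of the problems themselves. We consider Langevin machines that access $A$ only through its forces, and we include the memory that holds the answer in the thermodynamic system. We prove lower bounds for all such machines and give protocols that attain them up to constant factors.

The main step shows that a machine of low dissipation behaves almost like the same machine with much larger friction. Such a machine cannot explore many directions, so it cannot learn much about $A$.

Several ingredients come from earlier work. Dechant and Sasa [5] compare dynamics that share a steady state, with relative entropy proportional to entropy production. Changing the noise level while preserving marginals is standard in diffusion models [6]. Our displacement estimate is a version of the Lyons–Zheng decomposition [7]. Restricting to an unexplored subspace is familiar from matrix–vector query bounds [8]. The protocols build on adiabatic charging [9] and on iterative refinement for analog solvers [10].

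## II. Results

### A. Optimal Scaling

We use units in which the friction, the thermal energy and the largest allowed eigenvalue of $A$ all equal one. The input is a symmetric matrix with $\kappa^{-1}I\preceq A\preceq I$.

A *machine* has $r$ registers of $d$ thermal oscillators, which start in a standard Gaussian state, and an auxiliary system. The matrix acts only on the registers. The controls do not depend on $A$, but they may use feedback. The device of Ref. [1] has $r=1$.

We write $\tau$ for the running time and $\mathcal E$ for the worst-case entropy production in the registers' bath, which we call the *dissipation*. Both notions are made precise in the Methods.

The output is any function of the final state. On every input, with probability at least $2/3$, it must satisfy

$$\|A\hat x-b\|\le\varepsilon\|b\|\qquad\text{or}\qquad\|\hat G-A^{-1}\|_F\le\varepsilon\|A^{-1}\|_F,$$

for linear systems and inversion respectively. These are the error criteria of Ref. [1].

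| Problem | Energy scale $\mathcal E_*$ | Time scale $\tau_*$ | Product in Ref. [1] (overdamped) | Optimal product |
|---|---|---|---|---|
| Linear system | $d$ | $\kappa/\varepsilon$ | $d\kappa^2/\varepsilon^2$ | $\Theta(d\kappa/\varepsilon)$ |
| Matrix inverse | $d^2$ | $d\kappa/(r\varepsilon)$ | not given | $\Theta(d^3\kappa/(r\varepsilon))$ |

**Table I. Dissipation–time products** in the model described in the Methods.

Throughout, $c$ and $C$ are positive absolute constants whose values may change. We assume $d\ge2$, $1\le r\le d$, $\kappa\ge3$ and $0<\varepsilon\le5\times10^{-7}$. No constant has been optimized.

**Theorem 1 (lower bound).** *Every machine that solves either problem, whether overdamped or underdamped with any mass, satisfies*

$$\mathcal E\ge c\,\mathcal E_*\left(\frac{\tau_*}{\tau}+\frac{\tau_*^2}{\tau^2}\right).\tag{1}$$

*If $\tau\le c\tau_*$, the same bound holds even when the output is computed by an uncharged observer who sees the whole trajectory.*

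**Theorem 2 (matching protocols).** *For either problem and every $\tau\ge C\varepsilon\ln(\kappa/\varepsilon)\,\tau_*$, an overdamped machine with quadratic potentials and ideal integrators solves the problem in time at most $\tau$, with*

$$\mathcal E\le C\,\mathcal E_*\left(\frac{\tau_*}{\tau}+\frac{\tau_*^2}{\tau^2}\right).\tag{2}$$

Taking $\tau$ large in Eq. (2) gives the last column of Table I. For linear systems, the condition on $\tau$ is $\tau\ge C\kappa\ln(\kappa/\varepsilon)$, which is the equilibration time of Ref. [1]. Both theorems are proved in the Supplemental Information.

### B. Solving Linear Systems

Three ideas motivate the protocol.

- Forces are applied and removed gradually, so most of the stored energy is recovered.
- Each integrator starts in a *noisy* state. Recording thermal noise raises an integrator's entropy, and the increase is small if the integrator is already broadly distributed.
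- Iterative refinement removes this added noise from the stiff directions of $A$, where it would spoil the residual.

Let $A_s=(1-s)A+sI$. The register has potential $\frac12x^\top A_sx-\psi(t)y^\top x$ and starts in equilibrium at $s=1$, $\psi=0$. The following subroutine estimates $A_s^{-1}y$.

> **Probe** (input $y$; parameters $s,h,R,\nu$)
>
> 1. Over a time $h$, move to the target value of $s$, keeping $(s+1/\kappa)^{-1/2}$ linear in time.
> 2. Over a further time $h$, let $\psi$ be a symmetric triangular pulse of area $R$.
> 3. Wait for a time $h$.
>
> During steps 2 and 3, run a fresh integrator $dz=x\,dt/R$, started from $\mathcal N[0,\nu^2I]$. Return its final value.

Round $\kappa$ up to a power of two, $\kappa=2^n$. The probe parameters are listed in the Methods.

> **Linear System Protocol**
>
> 1. Scale $b$ so that $\|b\|^2=d$, and set $w_0=b$.
> 2. For $j=0,\dots,n-1$:
>    - Probe $w_j$ at $s=s_j$ to obtain $z_j$, where $s_0=0$ and $s_j=2^j/\kappa$ for $j\ge1$. Set $u_j=w_j+z_j$.
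>    - Probe $u_j$ at $s=1/2$ to obtain $z_j'$. Set $w_{j+1}=w_j-u_j+z_j'/2$.
> 3. Output $\hat x=\sum_ju_j-b$, and undo the scaling.

Every vector here is a fixed linear combination of $b$ and the integrator contents. No matrix arithmetic takes place outside the oscillators.

### C. Inverting a Matrix

> **Inverse Protocol**
>
> 1. Distribute the vectors $\sqrt d\,e_1,\dots,\sqrt d\,e_d$ among the $r$ registers. Pad with zero vectors so that each register has $\lceil d/r\rceil$ of them.
> 2. On each register, run the Linear System Protocol on its vectors in turn, without rescaling. Give each run the time budget $\tau/\lceil d/r\rceil$.
> 3. Divide the $d$ solutions by $\sqrt d$ to obtain the columns of $\hat G$.

This protocol uses only first moments. By Theorem 1, measuring covariances or higher moments cannot improve its worst-case product by more than a constant factor.

The lower bound for inversion also applies to Lyapunov solvers, because the solution of $A\Sigma+\Sigma A=2I$ is $A^{-1}$.

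## III. Discussion

When energy means dissipation, the overdamped tradeoff of Ref. [1] can be improved by a factor of order $\kappa/\varepsilon$, and by no more in this model. On one register, inversion costs $d^2$ times as much as solving a linear system. Using $r\le d$ registers reduces the inversion cost by a factor of order $r$.

The energy in Ref. [1] is proportional to the depth of the potential well, which the sudden switch used there dissipates. Our protocols recover stored energy, and like Ref. [3] we charge only what is dissipated. We do not claim that Eq. (2) bounds the peak stored energy.

The black-box assumption matters. Theorem 1 does not cover a controller that reads or rewires individual entries of $A$. Nor does it cover the ideal work meter used for determinants in Ref. [1]. We also do not determine whether Eq. (1) is attainable at times shorter than those allowed in Theorem 2.

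## IV. Methods

### A. Dynamics

The registers are the columns of $X\in\mathbb R^{d\times r}$. The auxiliary state $z$ has any finite dimension. The force on the registers is

$$F=-AX\Lambda+f,\qquad\|\Lambda\|\le1,$$

where $\Lambda$ is an $r\times r$ matrix of gains. The dynamics are

$$
\begin{aligned}
&dX=F\,dt+\sqrt2\,dW&&\text{(overdamped)},\\
&dX=\frac PM\,dt,\quad dP=\Big(F-\frac PM\Big)dt+\sqrt2\,dW&&\text{(underdamped)},
\end{aligned}
$$

together with $dz=g\,dt+\sigma\,dW'$. Here $W$ and $W'$ are independent standard Brownian motions. We write $Y_t$ for the full state and $\rho_t$ for its law on a given input.

### B. Dissipation

Let $q$ be the coordinate that receives the thermal noise: $q=X$ in the overdamped case and $q=P$ in the underdamped case. Define the score $S=\nabla_q\ln\rho_t$ weakly, by

$$\langle\nabla_q\varphi\rangle=-\langle S\varphi\rangle\tag{3}$$

for smooth, compactly supported $\varphi$. Put $v=F-S$ in the overdamped case and $v=P/M+S$ in the underdamped case. The dissipation is

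$$\mathcal E(A)=\int_0^\tau\langle\|v\|_F^2\rangle\,dt.\tag{4}$$

It is infinite unless $S$ exists for almost every $t$. We let $\mathcal E$ be its supremum over inputs.

Equation (4) is the standard entropy production associated with the registers' bath [11]. A thermal auxiliary system would add a nonnegative term, so Theorem 1 also bounds total entropy production.

The integrators in our protocols are noiseless and preserve phase-space volume. For these protocols, Eq. (4) equals the heat released plus the entropy change of the whole machine, integrators included.

### C. Timing Parameters

For one linear system with time budget $\tau$, let $\tau_*=\kappa/\varepsilon$ and define

$$\vartheta=\min\{1,\tau_*/\tau\},\quad T_j=2^{-j}\kappa,\quad h_j=2^{-j/4}\frac{\tau}{40},\quad\vartheta_j=2^{-j/4}\vartheta,\quad\Gamma=\sqrt{6h_0/\vartheta}.$$

The two probes of round $j$ use

$$(s,T,\nu)=(s_j,\;T_j,\;\varepsilon T_j)\qquad\text{and}\qquad(s,T,\nu)=(\tfrac12,\;2,\;2^{-j/2}\varepsilon),$$

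each with $h=h_j$ and $R=\Gamma T/\nu$. In both cases $\|A_s^{-1}\|\le T\le T_j$. The total duration is $6\sum_jh_j<\tau$.

### D. Assumptions

- The coefficients $\Lambda,f,g,\sigma$ are Borel functions of $(t,X,z)$. They are locally Lipschitz and of linear growth in the state, uniformly in time.
- The coefficients, the mass, the initial law and the output map may depend on $b$ and the problem parameters, but not on $A$. The running time is fixed in advance.
- The initial state has finite second moments. The entries of $X_0$ are independent standard Gaussians, as in Ref. [1].
- Loading $A$, generating the control schedule, and preparing or resetting the integrators are not charged. Charging for them would leave Theorem 1 valid.

---

# Supplemental Information

Appendix A limits what a machine of low dissipation can learn. Appendix B deduces Theorem 1, and Appendix C proves Theorem 2.

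## Appendix A: Thermodynamic Framework

We use two known results.

*Superposition principle* ([12], Theorem 2.5). Suppose a narrowly continuous curve of probability measures solves a Fokker–Planck equation weakly. Suppose also that the drift and diffusion matrix are Borel and integrable over space and time against this curve. Then the associated martingale problem, and hence the stochastic differential equation, has a weak solution with these marginals.

*Girsanov bound.* Consider an equation with the regularity assumed in the Methods. Adding an adapted drift $u$ to its driving Brownian motion gives a path law whose relative entropy to the original is at most $\frac12\int\langle\|u\|^2\rangle dt$. This follows from Girsanov's theorem by stopping when $\int\|u\|^2dt$ reaches a finite level and using lower semicontinuity.

### 1. Increasing the Friction

For $0<\theta\le1$, let $\mathbb P_A^\theta$ be the path law of the same machine with register friction $1/\theta$. Its noisy equation is

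$$dX=\theta F\,dt+\sqrt{2\theta}\,dW\qquad\text{or}\qquad dP=\Big(F-\frac{P}{\theta M}\Big)dt+\sqrt{2/\theta}\,dW.$$

The other equations are unchanged.

**Lemma 1.** *Suppose $\mathcal E(A)<\infty$. Fix $0=t_0<\dots<t_k=\tau$, and let $\mathcal E_j$ be the dissipation during $[t_j,t_{j+1}]$. There is a path law $\mathbb Q_A$ with the following properties.*

*(a) Its marginals are the marginals $\rho_t$ of the original machine.*

*(b) $D_{\rm KL}(\mathbb Q_A\|\mathbb P_A^\theta)\le(1-\theta)^2\mathcal E(A)/(4\theta)$.*

*(c) For every fixed orthogonal projector $\Pi$ of rank $p$ and every $t\in[t_j,t_{j+1}]$,*

$$\langle\|\Pi(X_t-X_{t_j})\|_F^2\rangle_{\mathbb Q_A}\le(t-t_j)(2\mathcal E_j+4\theta pr).$$

*Proof.* Let $D=\theta$ in the overdamped case and $D=1/\theta$ in the underdamped case. In the original equation for $q$, add the drift $(D-1)S$ and replace the noise by $\sqrt{2D}\,dW$. Adjoin $d\times r$ matrices $B_0,\dots,B_{k-1}$, initially zero, with

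$$dB_j=\mathbf 1_{[t_j,t_{j+1}]}(t)\,\big(dW+\sqrt{2D}\,S\,dt\big).$$

If $L$ is the original generator, the new generator on block $j$ is

$$L+\tfrac12\Delta_{B_j}+(D-1)(\nabla_q+S)\cdot\nabla_q+\sqrt{2D}\,(\nabla_q+S)\cdot\nabla_{B_j}.$$

Let $\pi_t$ be the Gaussian law that $(B_0,\dots,B_{k-1})$ would have without its drift. By Eq. (3), the last two terms of the generator, applied to any test function, integrate to zero against $\rho_t\otimes\pi_t$. Hence $\rho_t\otimes\pi_t$ solves the new Fokker–Planck equation.

The original state has bounded second moments and $\mathcal E(A)$ is finite, so $S$ is square integrable over space and time. The superposition principle therefore gives a solution with marginals $\rho_t\otimes\pi_t$. Let $\mathbb Q_A$ be the law of its $Y$ component. This proves (a).

The new drift of $q$ exceeds its drift under $\mathbb P_A^\theta$ by $|D-1|v$. Since $(D-1)^2/D=(1-\theta)^2/\theta$ in both cases, the Girsanov bound and (a) give (b).

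On block $j$, substitute $S\,dt=(dB_j-dW)/\sqrt{2D}$ into the equation for $X$. This gives

$$dX=v\,dt+\sqrt{\theta/2}\,(dW\pm dB_j),$$

with the plus sign in the overdamped case. Both $W_t-W_{t_j}$ and $B_j(t)$ have independent $\mathcal N[0,t-t_j]$ entries. After integration and projection, the noise term therefore has mean square at most $2\theta pr(t-t_j)$. By Cauchy–Schwarz, the drift term has mean square at most $(t-t_j)\mathcal E_j$. Twice the sum of these bounds gives (c). ∎

### 2. Information Needed for Estimation

Let $\xi$ range over a Euclidean space of dimension $N$. Let $A(\xi)=A(0)+K(\xi)$ be a family of symmetric matrices with $K$ linear. Each path defines a quadratic form

$$J(\xi)=\frac\theta2\int_0^\tau\|K(\xi)X_t\Lambda_t\|_F^2\,dt.$$

**Lemma 2.** *Let $\Omega$ have standard Gaussian measure at least $1/2$. Suppose that for every $\xi\in\Omega$ the machine dissipates at most $\mathcal E$, and that an estimate $\hat\xi(Y_\tau)$ satisfies $\|\hat\xi-\xi\|\le10^{-4}\sqrt N$ with probability at least $2/3$.*

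*Let $\theta\in(0,1]$ satisfy $\theta\ge\min\{1,\mathcal E/N\}$. Let $V$ be a subspace of dimension at least $N/2$ that depends measurably on the path. Then for some $\xi\in\Omega$,*

$$\langle\operatorname{tr}(J|_V)\rangle_{\mathbb Q_{A(\xi)}}\ge N/6.$$

*If $\theta=1$, the estimate may depend on the whole path.*

*Proof.* Draw $\xi$ from the standard Gaussian, and then draw a path from $\mathbb P^\theta_{A(\xi)}$. The dynamics do not explode for any $\xi$, so Girsanov's theorem applies. The log-likelihood relative to $\xi=0$ is a linear function of $\xi$ minus $J(\xi)/2$. The posterior is therefore Gaussian with precision $I+J$.

Condition also on the component of $\xi$ orthogonal to $V$. The remaining component is Gaussian with precision $I+J|_V$.

Write $\ell=\dim V$, and suppose $\operatorname{tr}(J|_V)\le N/2\le\ell$. The arithmetic–geometric mean inequality gives $\det(I+J|_V)\le2^\ell$, so the conditional density is at most $\pi^{-\ell/2}$. A ball of radius $10^{-4}\sqrt N$ in $V$ has volume at most $(4\pi e\cdot10^{-8})^{\ell/2}$. Hence the event

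$$\mathcal G_\xi=\big\{\|\hat\xi-\xi\|\le10^{-4}\sqrt N,\ \operatorname{tr}(J|_V)\le N/2\big\}$$

has joint probability at most $(4e\cdot10^{-8})^{N/4}\le e^{-4N}$. In particular, some $\xi\in\Omega$ has $\mathbb P^\theta_{A(\xi)}(\mathcal G_\xi)\le2e^{-4N}$.

For this $\xi$, Lemma 1(b) bounds the relative entropy by $N/4$. The data-processing inequality, applied to the indicator of $\mathcal G_\xi$, gives

$$\mathbb Q_{A(\xi)}(\mathcal G_\xi)\le\frac{N/4+\ln2}{4N-\ln2}<\frac13.$$

By Lemma 1(a), the estimate is still accurate with probability at least $2/3$ under $\mathbb Q_{A(\xi)}$. So $\operatorname{tr}(J|_V)>N/2$ with probability at least $1/3$, which proves the bound.

If $\theta=1$, Lemma 1(b) shows that $\mathbb Q_{A(\xi)}$ is the true path law. The same argument then covers estimates that depend on the whole path. ∎

## Appendix B: Analysis of the Lower Bounds

In this appendix $\mathcal E$ is any finite positive upper bound on the dissipation. Set $\eta=2\times10^5\varepsilon\le1/10$. Both families of hard inputs have the form

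$$A=\frac2\kappa(I+\Delta),\qquad\|\Delta\|\le\frac12,$$

so their spectra lie in $[1/\kappa,3/\kappa]$.

Write $\omega=\mathcal E\tau/N$. For each problem, and each $\theta$ allowed in Lemma 2, we will prove

$$\tau_*^2\le C\,\theta\tau\,(1+\omega+\theta\tau).\tag{B1}$$

### 1. Linear Systems

Take $b=e_1$ and $\xi\in e_1^\perp$, so that $N=d-1$. Define

$$w=\frac{\eta\,\xi}{\sqrt N},\qquad\Delta=we_1^\top+e_1w^\top,\qquad\Omega=\{\|\xi\|^2\le2N\}.$$

By Markov's inequality, $\Omega$ has measure at least $1/2$. On $\Omega$ we have $\|\Delta\|\le\sqrt2\,\eta$.

*Recovering $\xi$.* For an accurate output, write $2\hat x/\kappa=y_1e_1+y_\perp$. We have

$$(I+\Delta)^{-1}e_1=\frac{e_1-w}{1-\|w\|^2},\qquad\|(I+\Delta)^{-1}\|\le2.$$

Hence $y_1\ge1-2\varepsilon\ge1/2$. The part of the residual orthogonal to $e_1$ gives $\|y_\perp+y_1w\|\le\varepsilon$. So $-y_\perp/y_1$ estimates $w$ to within $2\varepsilon$, which determines $\xi$ to within $10^{-4}\sqrt N$.

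*Bounding the information.* Apply Lemma 1(c) with a single block. Since $r\le2N$, every row of $X$ satisfies

$$\langle\|e_i^\top X_t\|^2\rangle_{\mathbb Q}\le2r+4\tau\mathcal E+8\theta r\tau\le16N(1+\omega+\theta\tau).$$

Take $V$ to be the whole space. Using $\|\Lambda\|\le1$,

$$\operatorname{tr}J\le\frac{2\theta\eta^2}{\kappa^2N}\sum_{i=2}^d\int_0^\tau\big(\|e_1^\top X_t\|^2+\|e_i^\top X_t\|^2\big)\,dt.$$

Lemma 2 now gives $(\kappa/\eta)^2\le384\,\theta\tau(1+\omega+\theta\tau)$, which is Eq. (B1).

### 2. Matrix Inversion

Let $\xi$ range over symmetric matrices with the Frobenius inner product, so that $N=d(d+1)/2$. Define

$$\Delta=\frac{\eta\,\xi}{\sqrt d},\qquad\Omega=\{\|\xi\|_{\rm op}\le4\sqrt d\}.$$

A standard Gaussian $\xi$ is the symmetric part of a matrix with independent standard Gaussian entries. Thus $\langle\|\xi\|_{\rm op}\rangle\le2\sqrt d$, and $\Omega$ has measure at least $1/2$.

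*Recovering $\xi$.* Choose $\hat\xi\in\Omega$ to minimize $\|\hat G-A(\hat\xi)^{-1}\|_F$. For an accurate output,

$$\|A(\hat\xi)^{-1}-A(\xi)^{-1}\|_F\le2\varepsilon\kappa\sqrt d.$$

Multiplying on the two sides by $A(\hat\xi)$ and $A(\xi)$ gives $\|A(\hat\xi)-A(\xi)\|_F\le18\varepsilon\sqrt d/\kappa$. Therefore $\|\hat\xi-\xi\|_F\le9\varepsilon d/\eta\le10^{-4}\sqrt N$.

*Finding an unexplored subspace.* Divide the run into $k=\lceil d/(4r)\rceil$ equal blocks, each of length $h\le4r\tau/d$. Let $\Pi$ project onto the orthogonal complement of all columns of $X_{t_1},\dots,X_{t_{k-1}}$. Its rank $d'$ exceeds $3d/4$. Hence

$$V=\{\xi:\xi=\Pi\xi\Pi\}$$

has dimension at least $9N/16$.

The squares of the matrices in an orthonormal basis of $V$ sum to $\frac12(d'+1)\Pi\preceq d\,\Pi$. It follows that

$$\operatorname{tr}(J|_V)\le\frac{2\theta\eta^2}{\kappa^2}\int_0^\tau\|\Pi X_t\|_F^2\,dt.$$

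*Bounding the information.* On block $j\ge1$, every path satisfies $\|\Pi X_t\|_F\le\|X_t-X_{t_j}\|_F$. On the first block, $\|\Pi X_t\|_F\le\|X_0\|_F+\|X_t-X_0\|_F$. Apply Lemma 1(c) with the identity as the fixed projector:

$$\int_0^\tau\langle\|\Pi X_t\|_F^2\rangle_{\mathbb Q}\,dt\le2hrd+4h^2\mathcal E+8\theta rdh\tau\le64r^2\tau(1+\omega+\theta\tau).$$

Lemma 2 now gives $(d\kappa/(r\eta))^2\le1536\,\theta\tau(1+\omega+\theta\tau)$, which is Eq. (B1).

### 3. Proof of Theorem 1

Choose $\theta=\min\{1,\mathcal E/N\}$, so that $\theta\tau=\min\{\tau,\omega\}$. Equation (B1) becomes

$$\tau_*^2\le C\min\{\tau,\omega\}(1+\omega).$$

Since $\tau_*\ge1$, the inequality $\tau_*^2\le C\omega(1+\omega)$ implies $\omega\ge c\tau_*$. Then $1+\omega\le C\omega$, and the inequality $\tau_*^2\le C\tau(1+\omega)$ implies $\omega\ge c\tau_*^2/\tau$. Since $N\ge\mathcal E_*/2$, these two bounds prove Eq. (1).

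For an uncharged observer, take $\theta=1$. If $\tau\le c\tau_*$ with $c$ small, then $C\tau(1+\tau)\le\tau_*^2/2$. Equation (B1) again gives $\omega\ge c\tau_*^2/\tau$, which is the dominant term of Eq. (1) in this range. ∎

The bounds do not rely on the hard matrices having small norm. They also hold for the inputs $A\oplus1$ in dimension $d+1$, which have norm one. To see this, treat the last oscillator of each register as auxiliary. This cannot increase Eq. (4), and it increases the relative error by at most a factor $\sqrt2$.

## Appendix C: Analysis of the Protocols

We analyze one register performing one or more consecutive runs. Until the final step, $\tau$ is the budget for one run and $\tau_*=\kappa/\varepsilon$. We assume $\tau\ge C\kappa\ln(\kappa/\varepsilon)$ with $C$ large. In particular, $h_j/T_j\ge\tau/(40\kappa)\ge16$.

Split $x=m+\chi$, where

$$\dot m=-A_sm+\psi y,\quad m(0)=0,\qquad d\chi=-A_s\chi\,dt+\sqrt2\,dW.$$

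All equations decouple in an eigenbasis of $A$. In a mode with eigenvalue $a$, the stiffness is $\alpha=(1-s)a+s$, and $\max\{a,s\}\le\alpha\le1$.

### 1. Thermal Fluctuations

Let $\Sigma$ be the variance of $\chi$ in one mode, and put $\delta=\alpha\Sigma-1$. Then $\delta(0)=0$ and

$$\dot\delta=\frac{\dot\alpha}{\alpha}(1+\delta)-2\alpha\delta.\tag{C1}$$

During a ramp in round $j$, the quantity $\ell=(s+1/\kappa)^{-1/2}$ satisfies

$$\ell^2\le T_j,\qquad|\dot\ell|\le\frac{\sqrt{T_j}}{h_j},\qquad\alpha\ge\frac1{2\ell^2},\qquad|\dot\alpha|\le\frac{2|\dot\ell|}{\ell^3}.$$

Hence $|\dot\alpha|/\alpha^2\le8T_j/h_j\le1/2$. Each such ramp contributes at most $32T_j/h_j$ to $\int\dot\alpha^2/\alpha^3\,dt$.

The first of these bounds shows that $\dot\delta$ points toward zero whenever $|\delta|>1/3$. So $|\delta|\le1/3$ throughout. Multiplying Eq. (C1) by $\delta$, integrating, and applying Cauchy–Schwarz gives

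$$2\int\alpha\delta^2\,dt\le\frac43\Big(\int\alpha\delta^2\,dt\Big)^{1/2}\Big(\int\frac{\dot\alpha^2}{\alpha^3}\,dt\Big)^{1/2}.$$

The dissipation of this mode of $\chi$, taken alone, is therefore

$$\int\frac{\alpha\delta^2}{1+\delta}\,dt\le\frac23\int\frac{\dot\alpha^2}{\alpha^3}\,dt\le\frac{C\kappa}{\tau}\times(\text{number of runs}).\tag{C2}$$

While an integrator is running, $\alpha\ge1/T$ is constant and $\langle\chi_t\chi_{t'}\rangle\le\frac4{3\alpha}e^{-\alpha|t-t'|}$. Over its window of length $2h_j$,

$$\Big\langle\Big(\frac1R\int\chi\,dt\Big)^2\Big\rangle\le\frac{6h_jT^2}{R^2}=\vartheta_j\nu^2.\tag{C3}$$

### 2. The Cost of Recording

Let $\zeta$ collect the values the integrators would hold if they had the same initial noise but received $\chi$ in place of $x$.

At any time, $m$ is an affine function of integrators that have already stopped. Each integrator differs from its counterpart in $\zeta$ by an affine function of earlier integrators. So the map $(x,z)\mapsto(\chi,\zeta)$ is affine and triangular with unit diagonal. Moreover, $\zeta$ depends only on $z$, and $\chi=x-m(z)$. Consequently

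$$v=\dot m+\big[-A_s\chi-\nabla_\chi\ln\rho(\chi)\big]-\nabla_\chi\ln\rho(\zeta\mid\chi).$$

The bracketed term is controlled by Eq. (C2). The last term has mean zero given $\chi$, so it is orthogonal to every function of $\chi$.

Let $H$ denote differential entropy. The Fokker–Planck equations for these Gaussian laws give

$$\frac{d}{dt}H(\chi,\zeta)=-\operatorname{tr}A_s+\langle\|\nabla_\chi\ln\rho(\chi,\zeta)\|^2\rangle,$$

and the same identity with $\zeta$ omitted. Subtracting the two gives

$$\frac{d}{dt}H(\zeta\mid\chi)=\langle\|\nabla_\chi\ln\rho(\zeta\mid\chi)\|^2\rangle.$$

Initially, $H(\zeta\mid\chi)$ equals the sum of the entropies of the coordinates of $\zeta$. At the end it is at most the corresponding sum. By Eq. (C3), each coordinate of a round-$j$ integrator gains entropy at most $\frac12\ln(1+\vartheta_j)\le\vartheta_j/2$. Since $\sum_j\vartheta_j\le C\vartheta$, we obtain

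$$\mathcal E(A)\le2\int\langle\|\dot m\|^2\rangle\,dt+Cd\Big(\frac\kappa\tau+\vartheta\Big)\times(\text{number of runs}).\tag{C4}$$

### 3. Accuracy and Driven Motion

Fix one mode, so that $b,m,y,z,u_j,w_j$ are scalars. Write $\|Z\|_2=\langle Z^2\rangle^{1/2}$ and $\mu=h_0^{-1/2}$.

**Lemma 3.** *Let $\lambda\ge1+|b|$, and suppose $\|m\|_2\le2\lambda\mu$ at the start of a run. Then $\|m\|_2\le\lambda\mu$ at its end, and*

$$\|a\hat x-b\|_2\le168\lambda\varepsilon,\qquad\int\langle\dot m^2\rangle\,dt\le C\lambda^2\Big(\frac{\tau_*}{\tau}+\frac{\tau_*^2}{\tau^2}\Big).$$

*Proof.* We prove three statements by induction over the probes. For a probe in round $j$ with input $y$, target stiffness $\alpha$ and output $z$, they are:

- (i) $\|y/\alpha\|_2\le318\lambda T_j$;
- (ii) $\|m\|_2\le\lambda\mu$ at the end of the probe;
- (iii) $\|z-y/\alpha\|_2\le3\lambda\nu$.

*Statement (i) implies (ii) and (iii).* Both probes of round $j$ have $R\le2\Gamma\,2^{j/2}/\varepsilon$. Hence

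$$\frac{R\,\|y/\alpha\|_2}{h_j}\le C\lambda\mu\,\tau_*\,2^{-j/4}\vartheta^{-1/2}.\tag{C5}$$

The response to the pulse has size at most $2R|y|/(\alpha h_j)$. The value of $m$ inherited from before the probe only decays. The waiting step multiplies both by at most $e^{-\tau/(40\kappa)}$. Since $1/\vartheta\le\tau/\kappa$, the probe ends with

$$\|m\|_2\le\lambda\mu\,e^{-\tau/(40\kappa)}\Big(2+C\frac\kappa\varepsilon\sqrt{\tau/\kappa}\Big)\le\lambda\mu,$$

by the assumption on $\tau$. This is (ii).

Integrating the equation for $m$ over the integrator's window gives

$$z-\frac y\alpha=z(0)+\frac1R\int\chi\,dt+\frac{m_{\rm start}-m_{\rm end}}{\alpha R}.$$

The three terms have norms at most $\nu$, $\nu$ and $3\lambda\mu\nu/\Gamma\le\lambda\nu$. This is (iii).

*Statement (iii) for earlier probes implies (i).* Let $\alpha_j$ be the stiffness at $s_j$. Let $e_j$ and $e_j'$ be the errors in (iii) for the two probes of round $j$. The protocol reads

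$$u_j=(1+\alpha_j^{-1})w_j+e_j,\qquad w_{j+1}=w_j-\frac{a}{1+a}u_j+\frac{e_j'}2.\tag{C6}$$

Eliminating $u_j$ gives

$$w_{j+1}=\frac{\alpha_j-a}{(1+a)\alpha_j}\,w_j-\frac{a}{1+a}e_j+\frac{e_j'}2.$$

Put $k_j=aT_j$ and $\phi_j=\|w_j\|_2/(3\lambda\varepsilon)$. The coefficient of $w_j$ vanishes for $j=0$. For $j\ge1$ it lies between $0$ and $\min\{1,1/k_j\}$. Hence

$$\phi_1\le k_0+1,\qquad\phi_{j+1}\le\min\{1,1/k_j\}\,\phi_j+k_j+2^{-j/2}.$$

Since $k_j=2k_{j+1}$, the bound $\phi_j\le2k_j+5$ holds at $j=1$. It passes from $j$ to $j+1$ whenever $k_j\ge4$. At the first $j\ge1$ with $k_j<4$, it gives $\phi_j\le13$. All later increments sum to at most $8+3$. Therefore

$$\phi_j\le2k_j+24\qquad(j\ge1).\tag{C7}$$

For $j\ge1$ we have $\alpha_j\ge\max\{1,k_j\}/T_j$, so $\|w_j/\alpha_j\|_2\le78\lambda T_j$. For $j=0$ the same bound follows from $|b|/a\le\lambda\kappa$. Equation (C6) then gives $\|u_j\|_2\le159\lambda T_j$. The second probe has stiffness at least $1/2$, so (i) holds for both probes. This closes the induction.

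*The residual.* Summing the second identity in Eq. (C6) gives

$$b-a\hat x=(1+a)\Big(w_n-\frac12\sum_je_j'\Big).$$

Since $k_n=a\le1$, Eq. (C7) gives $\|w_n\|_2\le78\lambda\varepsilon$. Also $\frac12\sum_j\|e_j'\|_2\le6\lambda\varepsilon$. This proves the error bound.

*The motion.* Within a probe, split $m$ into the decay of its inherited value $m_0$ and the response to the pulse. Since $\alpha\le1$, the first part satisfies

$$\int\dot m^2\,dt\le\int\alpha m^2\,dt\le m_0^2/2.$$

The second part obeys $\ddot m=-\alpha\dot m+\dot\psi y$ and starts with zero velocity. So $|\dot m|\le4R|y|/(\alpha h_j^2)$ during a window of length $2h_j$. By Eq. (C5), the whole probe satisfies

$$\int\langle\dot m^2\rangle\,dt\le4\lambda^2\mu^2+\frac{64R^2\|y/\alpha\|_2^2}{h_j^3}\le C\lambda^2\Big(\frac1\tau+2^{-j/4}\frac{\tau_*^2}{\vartheta\tau^2}\Big).$$

Sum over the $2n$ probes, using $n\le\tau_*$ and $\vartheta=\min\{1,\tau_*/\tau\}$. ∎

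### 4. Proof of Theorem 2

*Linear systems.* Any additional registers are left in equilibrium and dissipate nothing. In each mode take $\lambda=1+|b|$. Since the vector $b$ has squared norm $d$, the sum of $\lambda^2$ over all modes is at most $4d$. Lemma 3 and Eq. (C4) then give Eq. (2), together with

$$\langle\|A\hat x-b\|^2\rangle\le C\varepsilon^2\|b\|^2.$$

*Matrix inversion.* Fix a mode. Along the runs on each register, define

$$\lambda^{(i)}=\max\{1+|b^{(i)}|,\ \lambda^{(i-1)}/2\},\qquad\lambda^{(0)}=0.$$

With this choice, the conclusion of Lemma 3 for one run supplies its hypothesis for the next.

There are at most $2d$ runs in total, and in each mode the squares of their inputs sum to $d$. Summing over all runs on all registers gives

$$\sum(\lambda^{(i)})^2\le\frac43\sum(1+|b^{(i)}|)^2\le8d.$$

Lemma 3 therefore yields

$$\langle\|\hat G-A^{-1}\|_F^2\rangle\le\frac1d\sum_{\text{modes}}\frac{168^2\varepsilon^2\cdot8d}{a^2}=C\varepsilon^2\|A^{-1}\|_F^2.$$

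The registers are independent, so their dissipations add. With total time budget $\tau$, each run has budget at least $r\tau/(2d)$. Summing Lemma 3 and Eq. (C4) over runs and modes gives Eq. (2) with $\mathcal E_*=d^2$ and $\tau_*=d\kappa/(r\varepsilon)$.

Finally, run either protocol with $\varepsilon$ divided by a large absolute constant. Markov's inequality then gives the required accuracy with probability at least $2/3$. This changes only the constants in Theorem 2. ∎
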